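# How representative can a subsample be? The exact trade-off across bandwidths in kernel density estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

A model-free subsample is selected before its use is known. In kernel density estimation, this means that one subsample has to serve many bandwidths. Existing guarantees for unweighted subsamples decay polynomially in the subsample size. We determine which error curves are attainable when $r$ of $n$ independent observations are kept. For the Gaussian kernel and a wide range of vanishing bandwidths, some subsample has error at most $e^{-L(h)}$ at every bandwidth $h$ if and only if, up to a factor $1+o(1)$,
$$\int_{\mathbb R^d}\sup_h\{L(h)-2\pi^2h^2|\xi|^2\}_+\,d\xi\ \le\ p_0\log\binom nr .$$
Here $p_0$ is the minimum of the density on the region of interest. Necessity holds for $r\le n/2$, and sufficiency holds when $n/r$ exceeds every power of $\log n$. In particular, the best error is stretched-exponentially small. We obtain the constant in its exponent and the exact price of not knowing the bandwidth. The construction combines a transport step with the fractional expectation-threshold theorem.

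## 1 Introduction

Let $x_1,\dots,x_n\in\mathbb R^d$ be independent observations with law $P$ and density $p$. A subsample $S\subset\{1,\dots,n\}$ of size $r$ is representative if its empirical measure $\mu_S$ can replace $P$, or the empirical measure $\mu_n$ of all the data, in later analyses. A standard way to quantify this is to compare kernel density estimators. The analyst usually tries several bandwidths after the subsample has been fixed, so the relevant object is the whole curve of errors, indexed by the bandwidth $h$.

Zhang et al. (2022) select such a subsample by transporting the data to the unit cube and taking the nearest neighbors of a space-filling design. Their selection does not depend on $h$. For $r=O(n^{1/d})$, the main step of their analysis states that the subsample estimator differs from the mean of the full-sample estimator by $O(r^{-1+\delta}h^{-(d+2)/2})$, for any $\delta>0$. We ask how far this curve can be lowered by any selection rule. Their bound serves only as a benchmark and is not used in our proofs.

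Related results fall into two classes. The first is based on discrepancy. Coresets and kernel thinning give error of order $1/(rh^d)$, in some cases with logarithmic factors, and this order is optimal for arbitrary point sets (Phillips and Tai, 2020; Tai, 2022; Bozzai and Rothvoss, 2023; Dwivedi and Mackey, 2024; Carrell et al., 2025). Thinning can also bring a random sample close to a low-discrepancy set (Dwivedi et al., 2019; Smirnov and Vershynin, 2026), but star discrepancy is never below order $1/r$. Turner et al. (2021) match Fourier coefficients exactly, at the price of unequal weights.

The second class concerns random subset sums, where exponentially many subsets yield exponentially small errors (Karmarkar et al., 1986; Lueker, 1998; Turner et al., 2020; Becchetti et al., 2022). We borrow from these works the idea of comparing the number of subsets with the required precision. They treat scalars or vectors with independent coordinates. In our problem there can be nearly $r$ constraints, all of them functions of the same $d$ coordinates, and their tolerances differ enormously.

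In this paper, we characterize the attainable error curves by a single integral inequality. A subsample has a budget of precision that can be moved freely between frequencies but not between locations. Consequently, a global count of subsets gives the wrong constant for a non-uniform density, and no subsample is optimal at two widely separated bandwidths. To our knowledge, neither this trade-off nor the sharp exponent at one vanishing bandwidth appears in the literature. The construction is an existence proof, and we do not claim a fast algorithm.

## 2 Preliminaries

Throughout, $d\ge2$ is fixed and $n\to\infty$. The abbreviation "whp" means with probability tending to one. The positive constants $c$ and $C$ do not depend on $n$.

### 2.1 Error curves

Let $\varphi_h$ be the density of $N(0,h^2I_d)$, whose Fourier transform is $e^{-2\pi^2h^2|\xi|^2}$. Fix a compact convex set $Q$ with nonempty interior, an exponent $1\le q\le\infty$, and a target $\mu\in\{P,\mu_n\}$. The error of a subsample is
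$$\Delta_h(S)=\|\varphi_h*\mu_S-\varphi_h*\mu\|_{L^q(Q)} .$$
The target $P$ gives the difference studied by Zhang et al. (2022). The target $\mu_n$ gives the coreset error.

**Definition 1.** An *error curve* is a function $L:\mathcal H\to(0,\infty)$ on a set of bandwidths. Both may depend on $n$. A subsample *attains* $L$ if $\Delta_h(S)\le e^{-L(h)}$ for all $h\in\mathcal H$. The *profile* and the *cost* of $L$ are
$$\lambda(\xi)=\sup_{h\in\mathcal H}\{L(h)-2\pi^2h^2|\xi|^2\}_+,\qquad \mathcal I=\int_{\mathbb R^d}\lambda(\xi)\,d\xi .$$

For a single bandwidth, integration in polar coordinates gives
$$\int\{L-2\pi^2h^2|\xi|^2\}_+\,d\xi=\frac{L^{1+d/2}}{c_dh^d},\qquad c_d=(2\pi)^{d/2}\,\Gamma(2+d/2). \tag{1}$$

### 2.2 Spread measures

A random subset $A$ of a finite set is *$\kappa$-spread* if $\Pr(B\subset A)\le\kappa^{|B|}$ for every set $B$. The next lemma is a direct consequence of Theorem 1.1 of Frankston et al. (2021), which builds on Alweiss et al. (2021).

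**Lemma 1.** *There is an absolute constant $C_*$ with the following property. Let $A$ be $\kappa$-spread, with $|A|=m\ge2$. Retain each element of the ground set independently, with a common probability of at least $C_*\kappa\log m$. Then, with probability at least $1/2$, the retained set contains a possible value of $A$.*

## 3 Main algorithm

The nearest neighbors of one fixed design are typically at distance of order $n^{-1/d}$ from it. We instead build a continuum of accurate designs, and show that one of them is almost exactly contained in the data.

We work on the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, with
$$e_k(z)=e^{2\pi\mathrm ik\cdot z},\qquad \mathcal K=\{k\in\mathbb Z^d:0<|k|_\infty\le K\}.$$
Let $\rho$ be a probability density. We seek $m$ data points whose Fourier coefficients are close to $\hat\rho(k)+t_k$, where $t_{-k}=\overline{t_k}$. Call the perturbation $t$ *$m$-admissible* if
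$$\|v_t\|_\infty\le m^{-1/d},\qquad v_t=\sum_{k\in\mathcal K}\frac{t_k\,k}{2\pi\mathrm i|k|^2}\,e_k .$$
Given integers $\nu_k=\nu_{-k}\ge1$ and a design $y\in(\mathbb R^d)^m$, define the residuals and the potential
$$F_k(y)=\frac1m\sum_{i=1}^me_{-k}(y_i)-\hat\rho(k)-t_k,\qquad f_y=\sum_{k\in\mathcal K}\frac{e^{\nu_k}F_k(y)}{4\pi^2|k|^2}\,e_k .$$

**Algorithm 1** (Matching a family of designs to the data).

*Step 1.* Split $[0,1]^d$ into cells $D_1,\dots,D_m$ of $\rho$-mass $1/m$ and diameter $O(m^{-1/d})$. Put $a_i=m|D_i|$.

*Step 2.* For each $w\in\prod_iD_i$, let $y$ be the solution, constructed in Section B, of
$$y_i+a_i\nabla f_y(y_i)=w_i,\qquad i=1,\dots,m. \tag{2}$$

*Step 3.* Cut the torus into very small cubes. Search for a $w$ whose points $y_i$ lie in distinct cubes, each containing a data point.

*Step 4.* Return one data point from each of these cubes.

Equation (2) is the stationarity condition for
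$$\frac1m\sum_i\frac{|y_i-w_i|^2}{a_i}+\sum_k\frac{e^{\nu_k}|F_k(y)|^2}{4\pi^2|k|^2}.$$
It is thus a proximal transport step in the spirit of Jordan et al. (1998). The idea of obtaining designs by moving the points of an equal-mass partition along a gradient, with a topological existence argument, comes from Bondarenko et al. (2013).

The additional fact we need is that $w\mapsto y$ is monotone. Monotonicity bounds every marginal density of $y$ when $w$ is random, and Lemma 1 then shows that Step 3 succeeds.

## 4 Theoretical results

We use three conditions.

- Condition (a). The density $p$ is continuous and positive on a neighborhood of $Q$.
- Condition (b). $\inf_{\mathcal H}L(h)\ge(\log n)^{2(d+1)^2}$ and $\sup_{\mathcal H}h^2L(h)\to0$.
- Condition (c). $\log(n/r)/\log\log n\to\infty$.

The second part of (b) says that points at a fixed distance are invisible at the required precision. Condition (c) holds when $r=O(n^{1/d})$. Define
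$$p_0=\min_Qp,\qquad \mathcal B=p_0\log\binom nr .$$
All proofs are given in the Supplemental Material.

**Theorem 1.** *Assume (a) and (b), let $r\le n/2$, and suppose that $\mathcal I/\mathcal B\to\gamma\in(0,\infty)$. The following statements hold for either target and every $q$.*

*(i) If $\gamma>1$, then whp no subsample of size $r$ attains $L$.*

*(ii) If $\gamma<1$ and (c) holds, then whp some subsample of size $r$ attains $L$.*

Part (i) applies even to rules that know $p$. In part (ii), the subsample depends on $p$ when the target is $P$. When the target is $\mu_n$, exhaustive search finds it from the data alone.

To describe the consequences, put
$$L_*(h)=\{c_d\,p_0\,rh^d\log(n/r)\}^{2/(d+2)},$$
and consider bandwidths satisfying
$$rh^d\ge(\log n)^{(d+2)^3},\qquad rh^{2d+2}\log n\to0. \tag{3}$$

**Corollary 1.** *Assume (a) and (c). If $h$ satisfies (3), then*
$$\min_{|S|=r}\Delta_h(S)=\exp\{-(1+o_p(1))L_*(h)\}.$$
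*More generally, fix $\theta_1,\dots,\theta_J>0$, and let $h_1,\dots,h_J$ satisfy (3) with $h_j/h_{j+1}\to0$. The probability that one subsample has $\Delta_{h_j}(S)\le e^{-\theta_jL_*(h_j)}$ for every $j$ tends to one if $\sum_j\theta_j^{1+d/2}<1$. It tends to zero if this sum exceeds one.*

**Corollary 2.** *Assume (a) and (c), and let $h_-\le h_+$ satisfy (3). Then*
$$\max_{|S|=r}\ \inf_{h_-\le h\le h_+}\frac{\log\{1/\Delta_h(S)\}}{L_*(h)}=(1+o_p(1))\left\{1+2\Big(\frac d{d+2}\Big)^{1+d/2}\log\frac{h_+}{h_-}\right\}^{-2/(d+2)}.$$

For example, take $d=2$, $r\sim n^{1/2}$ and $h=r^{-1/4}$, the bandwidth order proposed by Zhang et al. (2022). Their bound on the subsampling error is $r^{-1/2+\delta}$. The optimum is
$$\exp\{-(1+o_p(1))\,r^{1/4}\sqrt{4\pi p_0\log r}\}.$$
Serving a whole interval of bandwidths divides the optimal exponents by $\{1+\frac12\log(h_+/h_-)\}^{1/2}$. These statements concern only the error caused by subsampling. The bias and the sampling error of the full-sample estimator remain.

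The construction itself involves no kernel. It allows an arbitrary tolerance at each frequency, subject to one constraint on their product.

**Theorem 2.** *Fix $c_0\ge1$ and $\eta\in(0,1)$. Let $\rho$ be a probability density on $\mathbb T^d$ and $\rho_0$ a number with $c_0^{-1}\le\rho_0\le\rho\le c_0$. Suppose that*
$$\log(n/m)/\log\log n\to\infty,\qquad m/K^d\ge(\log n)^{2d(d+1)+1}.$$
*Let $\lambda_k=\lambda_{-k}\ge0$ satisfy*
$$\sum_{k\in\mathcal K}\lambda_k\le(1-\eta)\rho_0\,m\log(n/m),$$
*and let $t$ be deterministic and $m$-admissible. With probability $1-o(1)$, uniformly in $t$, a Poisson process of intensity $n/c_0$ on $\mathbb T^d$ contains an $m$-point set $Z$ whose empirical measure satisfies*
$$|\hat\mu_Z(k)-\hat\rho(k)-t_k|\le n^{-1}e^{-\lambda_k}\qquad\text{for all }k\in\mathcal K.$$

## 5 Discussion

We have identified the error curves that an unweighted subsample can attain. They lie far below the polynomial bounds given by space-filling designs.

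Sequential selection cannot close this gap. Suppose $S'$ is obtained from $S$ by adding a point $x\in Q$. Then
$$(r+1)(\mu_{S'}-P)-r(\mu_S-P)=\delta_x-P.$$
Convolving with $\varphi_h$ and evaluating at $x$ shows that, for small $h$, one of the two subsamples has uniform error at least $c/(rh^d)$.

Our results leave three questions unanswered. We have not proved attainability when $r$ is proportional to $n$. Condition (b) excludes fixed bandwidths, and those within a polylogarithmic factor of $r^{-1/d}$. Finally, we do not know which curves can be attained in polynomial time.

## References

Alweiss, R., Lovett, S., Wu, K. and Zhang, J. (2021). Improved bounds for the sunflower lemma. *Ann. of Math.* 194.

Becchetti, L., da Cunha, A., Clementi, A., d'Amore, F., Lesfari, H., Natale, E. and Trevisan, L. (2022). On the multidimensional random subset sum problem. arXiv:2207.13944.

Bondarenko, A., Radchenko, D. and Viazovska, M. (2013). Optimal asymptotic bounds for spherical designs. *Ann. of Math.* 178.

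Bozzai, R. and Rothvoss, T. (2023). Stronger coreset bounds for kernel density estimators via chaining. arXiv:2310.08548.

Carrell, A. M., Gong, A., Shetty, A., Dwivedi, R. and Mackey, L. (2025). Low-rank thinning. arXiv:2502.12063.

Dwivedi, R., Feldheim, O., Gurel-Gurevich, O. and Ramdas, A. (2019). The power of online thinning in reducing discrepancy. *Probab. Theory Related Fields* 174.

Dwivedi, R. and Mackey, L. (2024). Kernel thinning. *J. Mach. Learn. Res.* 25.

Frankston, K., Kahn, J., Narayanan, B. and Park, J. (2021). Thresholds versus fractional expectation-thresholds. *Ann. of Math.* 194.

Jordan, R., Kinderlehrer, D. and Otto, F. (1998). The variational formulation of the Fokker–Planck equation. *SIAM J. Math. Anal.* 29.

Karmarkar, N., Karp, R., Lueker, G. and Odlyzko, A. (1986). Probabilistic analysis of optimum partitioning. *J. Appl. Probab.* 23.

Kovrijkine, O. (2001). Some results related to the Logvinenko–Sereda theorem. *Proc. Amer. Math. Soc.* 129.

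Lueker, G. (1998). Exponentially small bounds on the expected optimum of the partition and subset sum problems. *Random Structures Algorithms* 12.

Phillips, J. M. and Tai, W. M. (2020). Near-optimal coresets of kernel density estimates. *Discrete Comput. Geom.* 63.

Smirnov, G. and Vershynin, R. (2026). Random sets are close to low-discrepancy sets. arXiv:2607.12263.

Tai, W. M. (2022). Optimal coreset for Gaussian kernel density estimation. *SoCG*.

Turner, P., Liu, J. and Rigollet, P. (2021). A statistical perspective on coreset density estimation. *AISTATS*.

Turner, P., Meka, R. and Rigollet, P. (2020). Balancing Gaussian vectors in high dimension. *COLT*.

Vapnik, V. and Chervonenkis, A. (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.* 16.

Zhang, J., Meng, C., Yu, J., Zhang, M., Zhong, W. and Ma, P. (2022). An optimal transport approach for selecting a representative subsample with application in efficient kernel density estimation. arXiv:2206.01182.

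# Supplemental Material

## A Essential lemmas

Given a symmetric set of $M$ nonzero integer frequencies, let $\phi:\mathbb T^d\to\mathbb R^M$ list $\sqrt2\cos(2\pi k\cdot z)$ and $\sqrt2\sin(2\pi k\cdot z)$, once for each pair $\pm k$. Put $\Phi(y)=\sum_i\phi(y_i)$ and $g_{\mathbf c}=\mathbf c\cdot\phi$. Then
$$|D\Phi(y)^T\mathbf c|^2=\sum_i|\nabla g_{\mathbf c}(y_i)|^2,\qquad \|\nabla g_{\mathbf c}\|_2\ge2\pi|\mathbf c|. \tag{4}$$

**Lemma S1.** *Let $g$ be a trigonometric polynomial of degree at most $2K$ in each variable. Then $\|\nabla g\|_\infty\le CK\|g\|_\infty$, and*
$$\int_{\mathbb T^d}\sup_{|u|\le1/K}|\nabla^jg(z+u)|\,dz\le CK^j\|g\|_1,\qquad j=0,1.$$
*Moreover, $\big\|\sum_{k\in\mathcal K}|k|^{-2}kk^Te_k\big\|_1\le C\log^{d+1}(2K)$.*

*Proof.* Take a Schwartz function $\psi$ with $\hat\psi=1$ on $[-2,2]^d$, so that $g=g*K^d\psi(K\cdot)$. The first two claims follow because $z\mapsto\sup_{|u|\le1}|\nabla^j\psi(z+u)|$ is integrable.

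For the last claim, split $\xi\xi^T/|\xi|^2$ into smooth dyadic pieces. Only $O(\log 2K)$ pieces meet $\mathcal K$. By scaling and Poisson summation, each has a periodic kernel of $L^1$ norm $O(1)$. Now convolve their sum with the cubic Dirichlet kernel, whose $L^1$ norm is $O(\log^d2K)$. ∎

**Lemma S2** (Kovrijkine, 2001, Lemma 1). *Let $\psi$ be analytic in $|z|<5$, with $|\psi(0)|\ge1$ and $|\psi|\le H$ on $|z|\le4$. If $E\subset[0,1]$ has positive measure, then*
$$1\le(C/|E|)^{\log_2H}\sup_E|\psi|.$$

**Lemma S3.** *Let $\mathcal A$ be a class of sets of VC dimension at most $v$, each with $P(A)\le1/(2n)$. The probability that some $A\in\mathcal A$ contains at least $s$ observations is at most $2(2n+1)^v2^{-s}$.*

*Proof.* We use the double sampling argument of Vapnik and Chervonenkis (1971). Given such a set, an independent second sample of size $n$ misses it with probability at least $1/2$. The class has at most $(2n+1)^v$ traces on the two samples. Swap corresponding observations independently at random. A given trace then has at least $s$ points in the first sample and none in the second with probability at most $2^{-s}$. ∎

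**Lemma S4.** *Let $M\le N\le dn$ and $0<\sigma\le1$. Let $\Phi:[0,1]^N\to\mathbb R^M$ have second derivatives bounded by $n^C$. For a box $\mathcal R$, the set*
$$\{y:\ \Phi(y)\in\mathcal R,\ \ |D\Phi(y)^T\mathbf c|\ge\sigma|\mathbf c|\text{ for all }\mathbf c\}$$
*has volume at most $(n^{C'}/\sigma^2)^M|\mathcal R|$, where $C'$ depends only on $C$ and $d$.*

*Proof.* At a point of this set, choose $M$ columns of $D\Phi$ with the largest absolute determinant. By Cramer's rule, every column is a combination of these with coefficients in $[-1,1]$. The chosen square matrix therefore has smallest singular value at least $\sigma'=\sigma/N$.

Fix one of the at most $N^M$ choices of columns, and fix the other coordinates. Cut $[0,1]^M$ into at most $(n^{C''}/\sigma)^M$ cubes on which the square matrix varies by at most $\sigma'/2$ in norm. Consider a cube containing a point of the set with this choice of columns. On it the map is injective, with Jacobian at least $(\sigma'/2)^M$. It thus contributes volume at most $(2/\sigma')^M|\mathcal R|$. Sum over the cubes and the choices, and integrate over the other coordinates. ∎

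**Lemma S5.** *Under the assumptions of Theorem 1, put $K=\lceil\sup_{\mathcal H}\sqrt{L(h)}/h\rceil$. There is $h_1\in\mathcal H$ such that, with $L_1=L(h_1)$,*
$$K\asymp\sqrt{L_1}/h_1,\qquad K^dL_1\le C\mathcal I\le Cr\log n. \tag{5}$$
*For each fixed $b>0$, we have $\sum_{k\in\mathbb Z^d\setminus\{0\}}\lambda(k/b)=(1+o(1))b^d\mathcal I$.*

*Proof.* By (1), $L(h)\{\sqrt{L(h)}/h\}^d\le c_d\mathcal I$ for every $h\in\mathcal H$. This gives (5), and also $\lambda(0)=o(\mathcal I)$.

The level sets of $\lambda$ are centered balls. A ball of growing radius contains $(1+o(1))b^d$ times its volume in points of $\mathbb Z^d/b$. The levels whose radius is bounded contribute $O(\lambda(0))$ to both the sum and the integral. Integrating over the levels proves the last claim. ∎

## B Proof of Theorem 2

Put $\nu_k=\lceil\lambda_k+2\log n\rceil$, $\ell=(\log n)^{d+1}$ and $\delta=m^{-1/d}$. The assumptions give
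$$\ell^2K\delta\to0,\qquad \sum_k\nu_k\le(1-\eta+o(1))\rho_0m\log(n/m). \tag{6}$$

To obtain the cells, cut the Hilbert curve into $m$ arcs of equal $\rho$-mass. The curve preserves measure and is $1/d$-Hölder, and different arcs overlap in null sets. Hence
$$\operatorname{diam}D_i\le C\delta,\qquad 1/(c_0m)\le|D_i|\le1/(\rho_0m).$$

**Step 1: solving (2).** Define
$$N=\sum_{k\in\mathcal K}\frac{e_k}{4\pi^2|k|^2(1+e^{-\nu_k})},\qquad G=\nabla^2N.$$
Since $\sum_ke^{-\nu_k}\le1$, Lemma S1 gives $\|G\|_1\le C\ell$.

Fix $w\in\prod_iD_i$, and put $R=C_1\ell\delta$ for a large constant $C_1$. Let $\mathcal F$ be the compact convex set of real trigonometric polynomials $f$ with frequencies in $\mathcal K$ and $\|\nabla f\|_\infty\le R$.

For $f\in\mathcal F$, we have $\|\nabla^2f\|_\infty\le CKR=o(1)$. By contraction, the equation $y_i+a_i\nabla f(y_i)=w_i$ has a unique solution, which is continuous in $f$. The segment $[w_i,y_i]$ lies within distance $CR\le1/K$ of every point of $D_i$.

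Write $\mu_y$ and $\mu_w$ for the empirical measures, and set
$$\mathcal Tf=N*(\mu_y-\rho-\operatorname{div}v_t-\operatorname{div}\nabla f).$$
Then
$$\nabla\mathcal Tf=\nabla N*(\mu_w-\rho)-G*v_t+\{\nabla N*(\mu_y-\mu_w)-G*\nabla f\}.$$
At a point $z$, the first term equals
$$\sum_i\int_{D_i}\{\nabla N(z-w_i)-\nabla N(z-u)\}\rho(u)\,du.$$
By Lemma S1, it is at most $C\ell\delta$ in norm. The second term obeys the same bound by admissibility. These constants do not depend on $C_1$.

Let $\bar G_i$ be the average of $G(z-\cdot)$ on $[w_i,y_i]$. Since $(w_i-y_i)/m=|D_i|\nabla f(y_i)$, the third term equals
$$\sum_i\int_{D_i}\{\bar G_i\nabla f(y_i)-G(z-u)\nabla f(u)\}\,du.$$
Lemma S1 bounds it by $CK\ell R^2$, which is $o(R)$ by (6).

Thus $\mathcal T$ maps $\mathcal F$ into itself, and Brouwer's theorem gives a fixed point $f$. Comparing Fourier coefficients gives $4\pi^2|k|^2e^{-\nu_k}\hat f(k)=F_k(y)$, that is, $f=f_y$. So $y$ solves (2). As $\|\nabla^2f\|_\infty=o(1)$, we also obtain
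$$|F_k(y)|\le e^{-\nu_k}\le n^{-2}e^{-\lambda_k}. \tag{7}$$

**Step 2: monotonicity.** Let $\mathcal W(y)$ denote the left side of (2). Consider it on the open set
$$\mathcal G=\{y:c_0\|\nabla^2f_y\|_\infty<1/2\},$$
where the Hessian is measured in operator norm. For $y,y'\in\mathcal G$,
$$\sum_i\{(f_y-f_{y'})(y_i)-(f_y-f_{y'})(y_i')\}=m\sum_k\frac{e^{\nu_k}|F_k(y)-F_k(y')|^2}{4\pi^2|k|^2}\ge0.$$
By Taylor's formula, the $i$th summand on the left is at most
$$\{\nabla f_y(y_i)-\nabla f_{y'}(y_i')\}\cdot(y_i-y_i')+\frac{|y_i-y_i'|^2}{2a_i}.$$
With $w=\mathcal W(y)$ and $w'=\mathcal W(y')$, it follows that
$$\sum_i\frac{(w_i-w_i')\cdot(y_i-y_i')}{a_i}\ge\frac12\sum_i\frac{|y_i-y_i'|^2}{a_i}. \tag{8}$$
In particular, $\mathcal W$ is injective on $\mathcal G$.

Let $\mathsf A=\operatorname{diag}(a_iI_d)$, and let $b_k\in\mathbb C^{md}$ have $i$th block $|D_i|^{1/2}e_k(y_i)k/|k|$. Differentiation gives
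$$\Sigma:=\mathsf A^{-1/2}(D\mathcal W)\mathsf A^{1/2}=I+\operatorname{diag}\{a_i\nabla^2f_y(y_i)\}+\sum_ke^{\nu_k}b_kb_k^*\succeq\tfrac12I.$$
Hence $y=\mathcal W^{-1}(w)$ is smooth on an open set containing $\prod_iD_i$. It agrees with the solution of Step 1.

For every $T\subset\{1,\dots,m\}$ and fixed $w_{T^c}$, the map $w_T\mapsto y_T$ is also injective. Indeed, if $w_{T^c}=w'_{T^c}$ and $y_T=y'_T$, then the left side of (8) vanishes.

**Step 3: marginal densities.** Let $w\in\prod_iD_i$. For complex coefficients $z_k$, put $v=\sum_kz_ke_kk/|k|$. Lemma S1, applied to $|v|^2$, gives
$$\Big|\sum_kz_kb_k\Big|^2=\sum_i|D_i||v(y_i)|^2=(1+O(KR))\sum_k|z_k|^2.$$
Let $\Pi_j$ be the orthogonal projection onto the span of $\{b_k:\nu_k\ge j\}$. The last display implies, uniformly in $j$,
$$(1-o(1))\Pi_j\preceq\sum_{\nu_k\ge j}b_kb_k^*\preceq2\Pi_j.$$
The projections are nested, so they commute. With $\Lambda=\sum_{j\ge1}\Pi_j$, summing a geometric series on each common eigenspace gives
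$$\Sigma\preceq\tfrac32I+2\sum_{j\ge1}e^j\Pi_j\preceq6e^\Lambda.$$
By (6), each diagonal block of $\Lambda$ satisfies
$$\operatorname{tr}\Lambda_{ii}\le(1+o(1))|D_i|\sum_k\nu_k\le(1-\eta/2)\log(n/m).$$

For a unit vector $u$, Jensen's inequality gives $u^*e^{-\Lambda}u\ge e^{-u^*\Lambda u}$. Apply this to an orthonormal eigenbasis of the principal block $(e^{-\Lambda})_{TT}$. We obtain
$$\det\frac{\partial y_T}{\partial w_T}=\det(\Sigma^{-1})_{TT}\ge6^{-d|T|}\det(e^{-\Lambda})_{TT}\ge6^{-d|T|}e^{-\operatorname{tr}\Lambda_{TT}}.$$

Now take the $w_i$ independent and uniform on their cells. Condition on $w_{T^c}$ and change variables, using the injectivity from Step 2. For every $T$, the density of $y_T$ is at most
$$\{Cm(n/m)^{1-\eta/2}\}^{|T|}=\{Cn(m/n)^{\eta/2}\}^{|T|}. \tag{9}$$

**Step 4: matching.** Cut the torus into cubes of side $\zeta<\delta$. By (9), the $y_i$ are almost surely distinct on the torus. Take $\zeta$ so small that they occupy distinct cubes with probability at least $1/2$, and that each $e_k$ varies by at most $n^{-2}e^{-\lambda_k}$ on a cube.

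A given cube can be reached by at most $CmR^d\le C\ell^d$ indices $i$. Condition on the cubes being distinct. By (9), the set of occupied cubes is then $\kappa$-spread, with
$$\kappa=C\ell^dn(m/n)^{\eta/2}\zeta^d.$$

Put $n'=2C_*\kappa\zeta^{-d}\log m$. This number depends on neither $\zeta$ nor $t$, and $n'=o(n)$. For small $\zeta$, a Poisson process of intensity $n'$ hits the cubes independently, each with probability at least $C_*\kappa\log m$. By Lemma 1, with probability at least $1/2$ it hits all $m$ cubes of some design satisfying (7).

The given process contains $\lfloor n/(c_0n')\rfloor\to\infty$ independent processes of intensity $n'$, so whp one of them succeeds. Take one point from each of the $m$ cubes. The resulting errors are at most $2n^{-2}e^{-\lambda_k}$. ∎

## C Proof of Theorem 1(i)

Fix a small $\varepsilon>0$. Choose concentric cubes $B_0\subset B_1\subset B_2\subset B_3\subset Q$, where $B_j$ has side $b(1+j\varepsilon)$, such that $p\le(1+\varepsilon)p_0$ on $B_3$. Translate so that $B_0=[0,b]^d$, and put
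$$\alpha=(1+2\varepsilon)p_0|B_3|.$$
If $S$ attains $L$, then its $L^1(Q)$ error is at most $Ce^{-L(h)}$ for every $h\in\mathcal H$. We use only this fact.

Take $K,h_1,L_1$ from Lemma S5. Divide $B_0$ into cubic cells of side $\delta\asymp L_1/(K\log^3n)$. Condition (b) and (5) give
$$\delta\to0,\qquad \frac{\delta}{h_1\log n}\to\infty,\qquad r\delta^d\ge\frac{cL_1^{d+1}}{(\log n)^{3d+1}}\gg L_1^d\log^2n. \tag{10}$$

**Step 1: counts.** For a cube $D$, let $D^+$ and $D^-$ result from moving its faces outward and inward by $h_1\log n$. Every probability measure $\nu$ satisfies
$$\nu(D^-)-o(1/n)\le\int_D\varphi_{h_1}*\nu\le\nu(D^+)+o(1/n).$$
Apply this to $\mu_S$ and to $\mu$. If $S$ attains $L$, then every cell $D$ satisfies $\mu_S(D)\ge\mu(D^{--})-o(1/n)$. Likewise, $\mu_S(B_2)\le\mu(B_3)+o(1)$.

By (10) and Chernoff's inequality, the following statements hold whp:

- At most $\alpha n$ observations lie in $B_2$.
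- Every attaining subsample has at most $\alpha r$ points in $B_2$.
- Every attaining subsample has at least $p_0r\delta^d/2$ points in each cell.

**Step 2: non-degeneracy.** Let $\mathcal K'=\{k\ne0:\lambda(k/b)>0\}$ and $M=|\mathcal K'|$. Each $k\in\mathcal K'$ has $|k/b|\le K$, so $M\le CK^d$. Put $\sigma=e^{-L_1/\log n}$.

Let $g$ be a real trigonometric polynomial with frequencies in $\mathcal K'/b$ and $\|g\|_\infty=1$. Choose a closed cell $D$ and $z_0\in D$ with $|g(z_0)|=1$. For a unit vector $\theta$, the function
$$\psi(s)=g(z_0+s\sqrt d\,\delta\theta)$$
is bounded by one on the real line. Its exponential type is at most $a=2\pi\sqrt dK\delta\asymp L_1/\log^3n$. Bernstein's inequality gives $|\psi^{(j)}|\le a^j$ on the real line, so $|\psi(s)|\le e^{4a}$ for complex $|s|\le4$.

By Lemma S2, the set $\{s\in[0,1]:|\psi(s)|\le3\sigma\}$ has measure at most
$$C(3\sigma)^{c/a}\le Ce^{-c'\log^2n}.$$
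Integration in polar coordinates gives $P(D\cap\{|g|\le3\sigma\})\le1/(2n)$.

Let $\tilde g$ be the Taylor polynomial of $g$ at $z_0$ of degree $J=\lceil L_1\rceil$. On $D$, we have $|g-\tilde g|\le a^{J+1}/(J+1)!\le\sigma$. Therefore
$$D\cap\{|g|\le\sigma\}\ \subset\ D\cap\{\tilde g^2\le4\sigma^2\}\ \subset\ D\cap\{|g|\le3\sigma\}.$$
For a fixed cell, the middle sets form a class of VC dimension at most $(2J+1)^d$. Apply Lemma S3 and sum over the at most $n$ cells. Whp, none of these sets contains $L_1^d\log^2n$ or more observations.

Write $I=\{i\in S:x_i\in B_0\}$. By Step 1 and (10), whp every attaining subsample satisfies
$$\max_{i\in I}|g(x_i)|\ge\sigma\|g\|_\infty$$
for all real $g$ with these frequencies. Put $y_i=x_i/b$, and define $\Phi$ using $\mathcal K'$. Applying the last inequality to each partial derivative in (4) gives
$$|D\Phi(y_I)^T\mathbf c|\ge\sigma|\mathbf c|\qquad\text{for all }\mathbf c. \tag{11}$$

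**Step 3: local Fourier constraints.** Let $E=\{i\in S:x_i\in B_2\setminus B_0\}$. For the target $P$, put $\beta=1/r$ and $\mu'=P$. For the target $\mu_n$, put $\beta=1/r-1/n$ and $\mu'=n^{-1}\sum_{i\notin I}\delta_{x_i}$. In both cases $\beta\ge1/(2r)$. The function
$$\psi_h=1_{B_1}\cdot\varphi_h*\Big(\mu'-\frac1r\sum_{i\in E}\delta_{x_i}\Big)$$
does not depend on the positions $x_I$.

Kernels centered outside $B_2$ have mass at most $Ce^{-c/h^2}$ in $B_1$. Kernels centered in $B_0$ have at most this mass outside $B_1$. By (b), an attaining subsample therefore satisfies
$$\Big\|\beta\sum_{i\in I}\varphi_h(\cdot-x_i)-\psi_h\Big\|_{L^1(\mathbb R^d)}\le Ce^{-L(h)},\qquad h\in\mathcal H.$$

For each pair $\pm k\in\mathcal K'$, fix a bandwidth that attains the supremum defining $\lambda(k/b)$ to within one. Take the Fourier transform at $k/b$ for that bandwidth. It follows that $\Phi(y_I)$ lies in a box $\mathcal R$ with sides $Cre^{-\lambda(k/b)}$. Its center depends only on $I$, $E$ and $(x_i)_{i\notin I}$. By Lemma S5,
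$$|\mathcal R|\le(Cr)^M\exp\{-(1+o(1))b^d\mathcal I\}. \tag{12}$$

**Step 4: counting.** Condition on which observations lie in $B_0$ and which lie in $B_2\setminus B_0$, with at most $\alpha n$ in total. Since $r\le n/2$, the number of pairs $(I,E)$ with $|I|+|E|\le\alpha r$ is at most
$$\Big(\frac nr\Big)^{\alpha r}\Big(\frac n{n-r}\Big)^{\alpha(n-r)}=\exp\Big\{(\alpha+o(1))\log\binom nr\Big\}.$$

Fix a pair, and condition also on $(x_i)_{i\notin I}$. The density of $y_I$ is at most
$$(1+\varepsilon)^{\alpha r}\le\exp\Big\{2\varepsilon\alpha\log\binom nr\Big\}.$$
By Lemma S4, the set where (11) holds and $\Phi(y_I)\in\mathcal R$ has volume at most $(n^C/\sigma^2)^M|\mathcal R|$. It is empty if $d|I|<M$. Moreover, (5) gives
$$M\log(n^C/\sigma^2)\le CK^dL_1/\log n=o(\mathcal I).$$

Combine these bounds with (12). The probability that some subsample attains $L$ is at most
$$o(1)+\exp\big[b^d\mathcal B\{(1+2\varepsilon)^2(1+3\varepsilon)^d-\gamma+o(1)\}\big].$$
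Since $\gamma>1$ and $\mathcal B\to\infty$, this tends to zero when $\varepsilon$ is small enough. ∎

## D Proof of Theorem 1(ii)

We prove the stronger bound $o(e^{-L(h)})$ in the uniform norm, uniformly in $h$. This statement is invariant under a fixed rescaling and translation, so assume $Q\subset(1/3,2/3)^d$.

**Step 1: passing to the torus.** Fix $p_1\in(\gamma p_0,p_0)$. Let $U$ be the open $\varepsilon$-neighborhood of $Q$. Choose $\varepsilon<1/6$ so that $p$ is continuous and at least $p_1$ on the closed $2\varepsilon$-neighborhood. In particular, $P(U)<1$.

Let $\omega$ be the uniform probability density on $\mathbb T^d\setminus U$, and put
$$m=\lceil rP(U)+rp_0\rceil,\qquad \rho=\frac rm\,p1_U+\Big\{1-\frac rmP(U)\Big\}\omega .$$
Then $m\asymp r$, and $\rho$ is a bounded probability density with $\rho\ge\rho_0:=rp_1/m$.

Take $K$ from Lemma S5 and $\lambda_k=\lambda(k)$. Under (c), $\log\binom nr\sim r\log(n/r)$. Hence, for some fixed $\eta>0$,
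$$\sum_{k\in\mathcal K}\lambda_k\le(1-2\eta)\rho_0m\log(n/m),\qquad m/K^d\ge c(\log n)^{2(d+1)^2-1}. \tag{13}$$

Write $P$ as a mixture in which the uniform law on $U$ has weight $p_1|U|$, and label the observations by component. Whp, at least $3n_0$ of them have the uniform label, where $n_0=\lfloor p_1|U|n/4\rfloor$. Condition on this event, and split the first $3n_0$ such observations into three equal groups.

Add $n_0$ independent synthetic points from $\omega$ to each group. This gives pools $W_1,W_2,W_3$, independent of each other and of the remaining observations. Each pool can be coupled to contain a Poisson process of intensity $n_0/2$ whp. Thus Theorem 2 applies to each pool.

For the target $P$, put $\tau=\rho$. For the target $\mu_n$, let $Y$ consist of all observations in $U$ and all synthetic points, and put
$$\tau=\omega+\beta\sum_{y\in Y}(\delta_y-\omega),\qquad \beta=\frac r{mn}.$$
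In both cases $\tau$ has total mass one and bounded total variation, and $\tau=(r/m)\mu$ on $U$.

We claim that whp there is an $m$-point set $Z\subset W_1\cup W_2$ with
$$|\hat\mu_Z(k)-\hat\tau(k)|\le n^{-1}e^{-\lambda_k},\qquad k\in\mathcal K. \tag{14}$$
For the target $P$, this is Theorem 2 with $t=0$. Steps 2–4 treat the target $\mu_n$, where $\tau$ depends on the pools.

**Step 2: admissibility.** Put $t_k=\hat\tau(k)-\hat\rho(k)$. Let $t'_k$ be the contribution of $W_1$ to $\hat\tau(k)$, minus its mean. Then $t-t'$ is independent of $W_1$.

Before the conditioning in Step 1, we have $\mathrm E\tau=\rho$. Thus $v_t(z)$ is a centered sum of $O(n)$ independent terms, and so is $v_{t'}(z)$. The kernel $\sum_{\mathcal K}e_kk/|k|^2$ has uniform norm $O(K^{d-1})$ and squared $L^2$ norm $O(K^{d-2}\log n)$. Each term is therefore $O(K^{d-1}/n)$, with variance $O(K^{d-2}\log n/n^2)$.

Apply Bernstein's concentration inequality on a grid of mesh $c/K$. By Lemma S1, such a grid controls the uniform norm. Since $K\le m^{1/d}$ and $d\ge2$, whp
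$$\|v_t\|_\infty+\|v_{t'}\|_\infty\le Cm^{-1/d}\sqrt{m/n}\,\log n=o(m^{-1/d}/\log n). \tag{15}$$
Conditioning on an event of probability $1-o(1)$ preserves this conclusion.

**Step 3: two selections.** Put $m_2=\lceil m/\log n\rceil$ and $m_1=m-m_2$. Conditionally on $W_1$, apply Theorem 2 to $W_2$ with size $m_2$, perturbation $(m/m_2)t'$ and constant profile $A\log n$. Here $A$ is a large constant. The hypotheses hold by (13) and (15). Whp, we obtain $Z_2\subset W_2$ for which
$$u_k:=t'_k-\frac{m_2}m\{\hat\mu_{Z_2}(k)-\hat\rho(k)\}$$
satisfies $|u_k|\le n^{-A}$ for all $k\in\mathcal K$. Take the first such subset in a fixed order, and put $u=0$ if none exists. Then $u$ depends only on $W_1$ and $W_2$.

Because $t-t'$ is independent of $W_1$, Theorem 2 also applies to $W_1$ with size $m_1$, perturbation $(m/m_1)(t-t')$ and profile $\lambda_k$. Step 4 shows that
$$d_{\rm TV}\big\{(W_1,\,t-t'+u),\ (W_1,\,t-t')\big\}\to0. \tag{16}$$
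So whp there is also a set $Z_1\subset W_1$ that matches the perturbation $(m/m_1)(t-t'+u)$ with the same tolerances. For $Z=Z_1\cup Z_2$, the terms $t'$ and $u$ cancel, and (14) follows.

**Step 4: proof of (16).** Condition on everything except $W_3=\{y_i\}$. Then $u$ is fixed. In real coordinates, $t-t'$ is a constant plus $\beta\Phi(y)$, where $\Phi$ is defined using $\mathcal K$. Let $J=D\Phi$, and let $\sigma(y)$ be the smallest singular value of $J^T$.

Since $n/K^d\gg\log n$, the pool is whp $c/K$-dense for any fixed $c>0$. By Lemma S1 and (4), it then satisfies
$$|J^T\mathbf c|\ge\tfrac12\|\nabla g_{\mathbf c}\|_\infty\ge\pi|\mathbf c|.$$
Hence the cutoff
$$\chi(y)=\min\Big\{1,\ (\sigma(y)-1)_+,\ n^2\min_i\operatorname{dist}(y_i,\partial U)\Big\}$$
equals one whp.

For $u'\in\mathbb R^{|\mathcal K|}$, consider the field $X=\chi J^T(JJ^T)^{-1}u'$, extended by zero where $\chi=0$. It is $n^C|u'|$-Lipschitz, with $C$ independent of $A$. It vanishes on the boundary of the region on which $y$ is uniformly distributed. For smooth $\psi$ with $|\psi|\le1$, integration by parts gives
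$$\Big|\frac d{ds}\mathrm E\{\chi\,\psi(\Phi+su')\}\Big|=\big|\mathrm E\{\psi(\Phi+su')\operatorname{div}X\}\big|\le n^{C}|u'|.$$
Thus $d_{\rm TV}(\Phi+u',\Phi)\le o(1)+n^C|u'|$. The shift in (16) has $|u'|\le Cn^{2-A}$, so (16) holds for large $A$.

**Step 5: the subsample.** By (14) and (15), each fixed Fourier coefficient of $\mu_Z-\rho$ tends to zero. The densities $\rho$ converge uniformly, and $\partial U$ is null. Weak convergence therefore gives
$$|Z\cap U|=r\{P(U)+o(1)\}<r.$$
The points of $Z\cap U$ are observations. Complete them to a subsample $S$ of size $r$ with observations outside $U$, of which there are whp more than $r$.

On $U$, the measure $\mu_S-\mu$ agrees with the periodic measure $(m/r)(\mu_Z-\tau)$. Both have bounded variation on each unit cube. Their convolutions with $\varphi_h$ thus differ on $Q$ by at most $Ce^{-c/h^2}$, which is $o(e^{-L(h)})$ by (b).

The periodic measure has mass zero on the torus. By (14), its convolution with $\varphi_h$ is bounded by
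$$\frac Cn\sum_{k\in\mathcal K}e^{-\lambda_k-2\pi^2h^2|k|^2}+C\sum_{|k|_\infty>K}e^{-2\pi^2h^2|k|^2}\le\frac{CK^d}n\,e^{-L(h)}+Ch^{-d}e^{-\pi^2L(h)}.$$
Since $h^{-d}\le K^d=o(n)$ and $L(h)\gg\log n$, this is $o(e^{-L(h)})$, uniformly in $h$. ∎

## E Proofs of the corollaries

By (3), all the curves used below satisfy (b). By (1) and (c), the single-bandwidth curve $\theta L_*(h)$ has cost $(1+o(1))\theta^{1+d/2}\mathcal B$.

*Proof of Corollary 1.* The profile of the $j$th requirement is a paraboloid on a ball whose radius is of order $\mathcal B^{1/(d+2)}h_j^{-2/(d+2)}$. The ratios of successive radii diverge. So only a vanishing fraction of the integral of each paraboloid lies over the smaller balls. Hence $\mathcal I/\mathcal B\to\sum_j\theta_j^{1+d/2}$, and Theorem 1 applies. The case $J=1$ gives the first statement. ∎

*Proof of Corollary 2.* Let $L(h)$ be proportional to $h^{2d/(d+2)}$ on $[h_-,h_+]$. By (1), each bandwidth alone has the same cost, say $\mathcal I_1$.

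The expression $L(h)-2\pi^2h^2|\xi|^2$ is concave in $h^2$. It is stationary when $|\xi|=\xi_h$, where
$$\xi_h^2=\frac d{d+2}\cdot\frac{L(h)}{2\pi^2h^2},\qquad \xi_h\propto h^{-2/(d+2)}.$$
For $|\xi|<\xi_{h_+}$, the supremum is attained at $h_+$. For $|\xi|>\xi_{h_-}$, it is attained at $h_-$. The fraction of the integral (1) lying in $|\xi|<\xi_h$ does not depend on $h$. These two regions therefore contribute $\mathcal I_1$ in total.

In the remaining annulus, at $|\xi|=\xi_h$,
$$\lambda(\xi)=\frac{2L(h)}{d+2}=\Big(\frac d{d+2}\Big)^{d/2}\frac{\mathcal I_1}{v_d|\xi|^d},$$
where $v_d$ is the volume of the unit ball. Integration gives $\mathcal I=\Theta\,\mathcal I_1$, with
$$\Theta=1+2\Big(\frac d{d+2}\Big)^{1+d/2}\log\frac{h_+}{h_-}.$$
Thus the curve $\theta\,\Theta^{-2/(d+2)}L_*$ has $\gamma=\theta^{1+d/2}$. Apply Theorem 1 with each fixed $\theta<1$ and each fixed $\theta>1$. ∎
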